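# Polynomially many crossings between two finite inverted-Kumaraswamy mixtures with comparable tail indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two mixtures with $n$ inverted-Kumaraswamy components each, and let $\rho$ be the ratio of the largest tail index $\alpha$ to the smallest. We prove that, unless the mixtures coincide, their survival functions and their densities cross at most $(2n\rho)^C$ times, where $C$ is an absolute constant. Nothing is assumed about the mixing proportions, the second shape parameters $\beta$, or the separation between components. The same bound holds for the number of modes, and for the level sets of the nonconstant ratios that define the hazard rate, reversed hazard rate and likelihood ratio orders. The results extend to Kumaraswamy, generalized exponential, Weibull and Gumbel mixtures, with the corresponding ratio $\rho$. The constant $C$ is large, and we do not decide whether the dependence on $\rho$ is necessary.

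## 1 Introduction

Finite mixture models (FMMs) describe lifetimes drawn from a population with several homogeneous parts (McLachlan and Peel, 2000). Many qualitative questions about them concern sign changes. Let two FMMs have distribution functions $F,G$, survival functions $\bar F,\bar G$ and densities $f,g$.

- The usual stochastic order asks that $\bar F-\bar G$ keep one sign.
- The hazard rate, reversed hazard rate and likelihood ratio orders concern $\bar F-\lambda\bar G$, $F-\lambda G$ and $f-\lambda g$, respectively. They allow at most one sign change, in a prescribed direction, for every $\lambda$.
- The modes of one mixture are governed by the sign changes of $f'$.

Sufficient conditions for these orders were given by Hazra and Finkelstein (2018) and Nadeb and Torabi (2022), among others. Our starting point is the work of Bhakta, Kundu, Kayal and Alizadeh (2023) on the inverted-Kumaraswamy ($\mathcal{IK}$) distribution of Abd Al-Fattah et al. (2017),
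$$F(x;\alpha,\beta)=\bigl(1-(1+x)^{-\alpha}\bigr)^{\beta},\qquad x,\alpha,\beta>0 .$$
We call $\alpha$ the tail index. When the proportions and both shape parameters vary, the orderings of Bhakta et al. require the two parameter ranges to be separated. Their counterexamples show that the orders can fail otherwise. This leaves open how often two arbitrary such mixtures can cross.

If all components share one $\alpha$, Descartes' rule gives a bound linear in $n$ (Karlin, 1968). That rule fails when both shape parameters vary. For Gaussian components with unequal variances, Kalai, Moitra and Valiant (2010) obtained a linear bound from the heat equation, a tool special to that family. Franco et al. (2014) analyzed signed combinations of two Weibull components, and Bonaccorsi, Hanzon and Lombardi (2023) studied the isolation of zeros of signed mixtures.

For $\mathcal{IK}$ mixtures, the theory of Khovanskii (1991) gives the bound $2^{O(n^2)}$. The closest results are the Wronskian bounds of Koiran, Portier and Tavenas (2015) and of Binyamini, Kiro, Logunov, Novikov and Zakharov (2026). The latter show that a nonzero combination of $n$ real powers of positive polynomials of degree at most $d$ has at most $4n^3d+n$ zeros. This applies here when the $\alpha_i$ are integer multiples of a common unit, with $d$ the largest multiple. It gives no bound in terms of $n$ alone, even if every $\alpha_i$ lies in $[1,2]$. We know of no earlier polynomial bound in that case.

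Our main result, Theorem 3.3, gives the bound $(2n\rho)^C$ for all positive real $\alpha_i$, where $\rho=\max\alpha_i/\min\alpha_i$. It is uniform in the $\beta_i>0$, which allows a passage to the Weibull limit.

The reduction to Wronskians is taken from the two papers just cited. Counting zeros through growth estimates follows Tijdeman (1971), and combining this with the Frobenius factorization follows Novikov and Yakovenko (1995). The new step is to enlarge the span of the components so that its Wronskians have explicit lower bounds, however close the parameters are.

Section 2 collects the tools. Subsection 3.1 treats components of bounded amplitude, and Subsection 3.2 treats a cluster of components of large amplitude. Subsection 3.3 contains the main theorem and its consequences. The longer proofs are in the Appendix.

The letters $C$ and $c$ denote positive constants that may change between occurrences. We write $\mathrm{poly}$ for a bound $n^C$. Statements containing this symbol are asserted for all sufficiently large $n$. The threshold for $n$ and the exponents in a conclusion depend only on the exponents in the hypotheses.

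## 2 Basic definitions and prerequisites

**Definition 2.1** (Shaked and Shanthikumar, 2007). $F$ is smaller than $G$ in the usual stochastic order if $\bar F\le\bar G$. It is smaller in the hazard rate, reversed hazard rate or likelihood ratio order if $\bar G/\bar F$, $G/F$ or $g/f$, respectively, is nondecreasing.

Let $\psi_1,\dots,\psi_N$ be linearly independent analytic functions, and let $\partial$ be $d/dt$ or $\theta=u\,d/du$. Put $W_0=1$, $L_0=1$ and
$$W_m=\det(\partial^l\psi_j)_{0\le l<m,\ 1\le j\le m},\qquad \nu_m=\partial\log\frac{W_m}{W_{m-1}},\qquad L_m=(\partial-\nu_m)L_{m-1}.$$
By the Frobenius factorization, $L_m$ annihilates $\psi_1,\dots,\psi_m$, and $L_{m-1}\psi_m=W_m/W_{m-1}$.

Every constant-coefficient operator $\mathcal D$ equals $\sum_{j\le N}A_j(\mathcal D)L_{j-1}$ plus a left multiple of $L_N$. With $A_0=0$, the coefficients satisfy
$$A_j(\partial\mathcal D)=\partial A_j(\mathcal D)+\nu_jA_j(\mathcal D)+A_{j-1}(\mathcal D).\tag{2.1}$$
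Consequently
$$\mathcal D\psi_j=A_j(\mathcal D)\frac{W_j}{W_{j-1}}+\sum_{b<j}A_b(\mathcal D)\,L_{b-1}\psi_j .\tag{2.2}$$

We also use the following consequence of the Hermite–Genocchi and Cauchy formulas. If an analytic function is bounded by $M$ within distance $r$ of the convex hull of $k+1$ nodes, then its divided difference at these nodes has modulus at most $Mr^{-k}$.

**Lemma 2.1.**

(i) (Koiran et al., 2015, Theorem 8.) If the $\psi_j$ are real-analytic on an interval and $W_m$ has $Z_m$ distinct zeros there, then a nonzero real combination of them has fewer than $N(1+\sum_m Z_m)$ distinct zeros there.

(ii) (Iwaniec, 1978.) Given $r\ge2$ primes, every interval of length $C(r\log r)^2$ contains an integer divisible by none of them.

(iii) (Pólya and Szegő, 1972, Part III, Problem 206.2.) A nonzero sum of $k$ exponentials, with real exponents in an interval of length $\sigma$, has at most $k-1+\sigma H/(2\pi)$ zeros in a horizontal strip of height $H$.

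For a finite set $\Sigma\subset\mathbb C$, put $d_\Sigma(t)=\min\{1,\operatorname{dist}(t,\Sigma)\}$.

**Lemma 2.2.** Let $D$ be meromorphic near the disc $|z-z_0|\le R$, where $4\le R\le\mathrm{poly}$. Suppose that it has at most $\mathrm{poly}$ poles there, with multiplicity, and none within distance $1$ of $z_0$. Suppose also that $D(z_0)\ne0$ and $|D|\le e^{\mathrm{poly}}|D(z_0)|$ on the boundary. Then $|D'/D|\le\mathrm{poly}/d_\Sigma$ on $|z-z_0|\le R/4$, for some $\Sigma$ with $|\Sigma|\le\mathrm{poly}$.

*Proof.* Multiply $D$ by $\prod(z-p)$, taken over its poles. This changes the ratio of the boundary maximum to the central value by at most $(2R)^{\mathrm{poly}}$. By Jensen's formula, the product has at most $\mathrm{poly}$ zeros $\zeta$ in $|z-z_0|\le R/2$. On $|z-z_0|\le R/4$, its logarithmic derivative is $\sum(z-\zeta)^{-1}+O(\mathrm{poly})$, by Landau's lemma (Titchmarsh, 1986, §3.9). ∎

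For a bounded open interval $J$, let $\Omega_J=\{t:\operatorname{dist}(\operatorname{Re}t,J)<1,\ |\operatorname{Im}t|<1\}$.

**Definition 2.2.** Let $h$ be meromorphic on $\Omega_J$ and let $T\ge1$. A list of $N\le\mathrm{poly}$ linearly independent real-analytic functions on $J$ is *$(h,T)$-regular* if there is a set $\Sigma$ with $|\Sigma|\le\mathrm{poly}$ such that

- every $\nu_m$ extends meromorphically to $\Omega_J$, with only simple poles, all in $\Sigma$;
- $|\nu_m-h|\le\mathrm{poly}\cdot T\,d_\Sigma^{-2}$ on $\Omega_J$.

The zeros of the Wronskians of such a list lie in $\Sigma$. So, by Lemma 2.1(i), a nonzero function in its span has at most $\mathrm{poly}$ zeros in $J$. The next lemma combines several lists.

**Lemma 2.3.** Consider at most $n+1$ lists on $J$, the $i$th being $(h_i,T_i)$-regular. Suppose that each difference $g=h_i-h_j$, $i\ne j$, has at most $\mathrm{poly}$ zeros and poles in $\Omega_J$, with multiplicity. Suppose also that on $\Omega_J$
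$$|g|\ge e^n\max(T_i,T_j)\,d_\Sigma^{\,C}/\mathrm{poly},\qquad |g'/g|\le\mathrm{poly}/d_\Sigma,$$
where $|\Sigma|\le\mathrm{poly}$. Then a nonzero function in the joint span has at most $\mathrm{poly}$ zeros in $J$.

*Proof.* Given in the Appendix. ∎

## 3 Model description and results

An $\mathcal{IK}$ mixture has distribution function $\sum_{i\le n}p_iF(x;\alpha_i,\beta_i)$, where $p_i\ge0$ and $\sum p_i=1$. In the variable $t=\log(1+x)$, write
$$\varphi_i(t)=(1-e^{-\alpha_it})^{\beta_i},\qquad Y_i(t)=\alpha_i\beta_ie^{-\alpha_it},\qquad h_i(t)=\frac{\varphi_i'(t)}{\varphi_i(t)}=\frac{Y_i(t)}{1-e^{-\alpha_it}} .$$
We call $\varphi_i$ a *component* and $Y_i$ its *amplitude*. The function $h_i$ is its reversed hazard rate on this time scale. To cover derivatives, we also admit exponents down to $-2$.

The first two subsections use the following normalization, which is removed in Subsection 3.3.

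**Assumption 3.1.** There are at most $n$ components. The $\alpha_i$ are distinct points of $[1/n,1]$, and the $\beta_i$ are distinct non-integers greater than $-2$.

### 3.1 Crossing results when the amplitudes are bounded

Each component is a series in the harmonics $e^{-k\alpha_it}$. Harmonics of different components can cancel completely.

**Example 3.1.** Expanding the square gives
$$F(x;\alpha,1)=\tfrac12F(x;\alpha,2)+\tfrac12F(x;2\alpha,1).$$
Thus two $\mathcal{IK}$ mixtures without a common component can coincide.

We avoid such cancellations by discarding all low harmonics except $n$ well-chosen ones.

**Lemma 3.1.** Let $K=n^{32}$, let $I\subset[K,2K]$ be an interval of length $K/n$, and let $\mathcal P$ be a set of at most $n^2$ primes. Let $\beta_1,\dots,\beta_n>-2$ be distinct non-integers. Suppose that $0<w_j\le1$ and $w_j|\beta_j|\le e^{\mathrm{poly}}$.

Then $I$ contains a set of integers $S=\{s_1<\dots<s_n\}$, none divisible by a prime of $\mathcal P$, with the following property. Put
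$$P(x)=\prod_{0\le k\le s_n,\ k\notin S}(x-k),\qquad G_j=P(\theta)(1-w_ju)^{\beta_j}.$$
For every $b\le n$, the $\theta$-Wronskian of $G_1,\dots,G_b$ is
$$V_b=u^{s_1+\dots+s_b}\,Q_b(u)\prod_{j\le b}(1-w_ju)^{\beta_j-s_n},$$
where $Q_b$ is a polynomial of degree at most $3n^{11}$ without zeros in $|u|\le e^{-\mathrm{poly}}$.

*Proof.* Given in the Appendix. ∎

**Theorem 3.1.** Under Assumption 3.1, let $t_1\ge0$ and $1\le T\le e^{\mathrm{poly}}$. Suppose that $|Y_i(t_1)|\le T$ for all $i$. Then, on every bounded open interval $J\subset(t_1,\infty)$, the components lie in the span of a $(0,T)$-regular list.

*Proof.* Given in the Appendix. ∎

### 3.2 Crossing results when the amplitudes are large and close

The next result places no upper bound on the amplitudes. It asks instead that all components be close to one of them, which we label $0$.

**Theorem 3.2.** There is an absolute constant $c_0\ge5$ with the following property. Under Assumption 3.1, let $t_1\ge0$ and $1\le T\le\exp(n^4)$. Suppose that
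$$|Y_i(t_1)-Y_0(t_1)|\le T,\qquad |\alpha_i-\alpha_0|\,Y_0(t_1)\le T\qquad\text{for all } i .$$
Let $J\subset(t_1,\infty)$ be an open interval on which $Y_0\ge\exp(n^{c_0})$. After at most one point is removed from $J$, the components lie in the span of an $(h_0,T)$-regular list on each remaining interval.

*Proof.* Given in the Appendix. ∎

### 3.3 Crossing results when all three parameters are heterogeneous

**Theorem 3.3.** There is an absolute constant $C$ with the following property. Let $n\ge1$, $c_i\in\mathbb R$, $\alpha_i>0$ and $\beta_i\ge-2$, and put $\rho=\max\alpha_i/\min\alpha_i$. Then
$$\Psi(t)=\sum_{i=1}^nc_i(1-e^{-\alpha_it})^{\beta_i}$$
either vanishes identically or has at most $(2n\rho)^C$ distinct zeros in $(0,\infty)$.

*Proof.* Given in the Appendix. ∎

**Corollary 3.1.** Let $F$ and $G$ be different $\mathcal{IK}$ mixtures with at most $n$ components each. Let $\rho$ be the ratio of the largest to the smallest of all their tail indices. With $Z=(2n\rho)^C$, for an absolute constant $C$, the following hold.

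(i) Each of $\bar G/\bar F$, $G/F$ and $g/f$ takes any given value at most $Z$ times on $(0,\infty)$. In particular, the survival functions cross at most $Z$ times, and so do the densities.

(ii) The density $f$ has at most $Z$ critical points.

(iii) $F$ is smaller than $G$ in the usual stochastic order if and only if $\bar F\le\bar G$ at the at most $Z$ points where $f=g$.

(iv) The total variation and Kolmogorov distances satisfy $\frac12\int|f-g|\le Z\sup|F-G|$.

*Proof.* We have
$$\frac d{dt}(1-e^{-\alpha t})^\beta=\alpha\beta\bigl[(1-e^{-\alpha t})^{\beta-1}-(1-e^{-\alpha t})^{\beta}\bigr].$$
Hence $F-\lambda G$, $\bar F-\lambda\bar G$, $e^t(f-\lambda g)$ and $e^{2t}f'$ have the form in Theorem 3.3, with $O(n)$ terms. None vanishes identically, because $F\ne G$ and $f$ is not constant. This proves (i) and (ii). The difference $F-G$ vanishes at $0$ and $\infty$ and is monotone between consecutive zeros of $f-g$. This gives (iii) and (iv). ∎

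**Corollary 3.2.** Corollary 3.1 also holds, on the interior of the support and with $\rho=\max\alpha_i/\min\alpha_i$, for mixtures from each of these families:

- generalized exponential, with distribution function $(1-e^{-\alpha x})^\beta$;
- Kumaraswamy, with survival function $(1-x^\alpha)^\beta$;
- Weibull, with survival function $\exp(-\beta x^\alpha)$;
- Gumbel, with distribution function $\exp(-\beta e^{-\alpha x})$.

*Proof.* For the first two families, take $t=x$ and $t=-\log x$. For the third, put $t=-\log(\varepsilon x)$. As $\varepsilon\downarrow0$,
$$(1-e^{-\alpha t})^{\beta\varepsilon^{-\alpha}}\longrightarrow\exp(-\beta x^\alpha),$$
locally uniformly in $x>0$ together with all derivatives.

If a nonzero analytic function has at least $M$ distinct zeros, adding a small constant of suitable sign gives at least $M$ sign changes. These persist in the approximating sums, where Theorem 3.3 bounds their number independently of $\varepsilon$. The Gumbel case is the same, with $t=x-\log\varepsilon$. ∎

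Descartes' bound of $n-1$ zeros for $n$ terms cannot replace the bound in Theorem 3.3.

**Counterexample 3.1.** With $u=(1+x)^{-1}$,
$$F(x;2,2)/F(x;1,1)=(1-u)(1+u)^2 .$$
This ratio takes every value in $(1,32/27)$ twice. So a combination of two components can have two zeros.

## 4 Concluding remarks

For tail indices in a fixed range, or in a range whose ratio grows polynomially with $n$, two different $\mathcal{IK}$ mixtures cross only polynomially many times. This holds whether or not any majorization or separation condition is satisfied. The same is true of Weibull mixtures with such shape parameters and arbitrary scales.

Three questions remain. First, the exponent $C$ is effective but large, and we have not determined the true order of growth. Second, our proof does not remove the dependence on $\rho$. Third, we bound the level sets of $\bar G/\bar F$ and $G/F$ but not their critical points. Crossings of the hazard rates themselves, and the ageing faster order, therefore need a further argument.

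## Appendix

### Proof of Lemma 2.3

Enlarge $\Sigma$ so that it serves for all the lists, and let $N$ be their total length. For a multi-index $\mathbf k$, let $W_{\mathbf k}$ be the Wronskian of the first $k_i$ functions from each list $i$. Put $\nu_i^{\mathbf k}=(\log(W_{\mathbf k+e_i}/W_{\mathbf k}))'$. For $i\ne j$, Jacobi's Wronskian identity gives
$$\frac{W_{\mathbf k+e_i+e_j}}{W_{\mathbf k+e_j}}=\pm\frac{W_{\mathbf k+e_i}}{W_{\mathbf k}}(\nu_i^{\mathbf k}-\nu_j^{\mathbf k}),\qquad
\nu_i^{\mathbf k+e_j}=\nu_i^{\mathbf k}+\bigl(\log(\nu_i^{\mathbf k}-\nu_j^{\mathbf k})\bigr)'.\tag{A.1}$$

Choose a rectangular contour $\Gamma$ around $J$, with sides at distance between $1/4$ and $1/2$ from $J$, that stays at distance at least $1/\mathrm{poly}$ from $\Sigma$. Choose $r=1/\mathrm{poly}$ so small that, on every disc of radius $r$ centred on $\Gamma$, we have $d_\Sigma\ge1/\mathrm{poly}$ and each $h_i-h_j$ differs from its central value $g_{ij}$ by at most $|g_{ij}|/10$.

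Fix such a disc. We claim that $\nu_i^{\mathbf k}$ is holomorphic on the concentric disc of radius $r(1-|\mathbf k|/(2N))$, and that there
$$|\nu_i^{\mathbf k}-\nu_i^{k_ie_i}|\le|\mathbf k|N/r .$$
This is trivial for $\mathbf k=k_ie_i$. If it holds at $\mathbf k$, then regularity and the factor $e^n$ in the hypothesis give
$$|\nu_i^{\mathbf k}-\nu_j^{\mathbf k}-g_{ij}|\le|g_{ij}|/4 .\tag{A.2}$$
After the radius is reduced by $r/(2N)$, Cauchy's estimate bounds the last term of (A.1) by $N/r$. This proves the claim by induction on $|\mathbf k|$. The same induction shows that no $W_{\mathbf k}$ vanishes identically and that every $\nu_i^{\mathbf k}$ is meromorphic on $\Omega_J$.

By (A.1), the quotient $U_{\mathbf k}=W_{\mathbf k}/\prod_iW_{k_ie_i}$ is, up to sign, a product of at most $N^2$ differences $\nu_i^{\mathbf m}-\nu_j^{\mathbf m}$. By (A.2), each difference has the same winding number along $\Gamma$ as $h_i-h_j$. So the winding number of $U_{\mathbf k}$ is at most $\mathrm{poly}$.

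By (2.2), $U_{\mathbf k}$ is also a determinant whose entries are the coefficients $A_j(\partial^l)$, $l<N$, of the individual lists. By (2.1), its poles lie in $\Sigma$ and have order at most $N^2$. The argument principle now shows that $U_{\mathbf k}$ has at most $\mathrm{poly}$ zeros inside $\Gamma$. Hence every $W_{\mathbf k}$ has at most $\mathrm{poly}$ zeros in $J$, and Lemma 2.1(i) applies. ∎

### Proof of Lemma 3.1

Write $(1-w_ju)^{\beta_j}=\sum_k\pi_j(k)u^k/k!$. Then
$$\pi_j(k+1)=r_j(k)\pi_j(k),\qquad r_j(k)=w_j(k-\beta_j).$$

*Step 1: choice of $S$.* For any $m$ of these sequences, the determinant $\det(\pi_j(k+l))_{0\le l<m}$ equals $\prod_j\pi_j(k)$ times a polynomial in $k$ of degree less than $n^2/2$. This polynomial is nonzero. Otherwise, take a minimal such collection. For large $k$, one of its sequences would satisfy the recurrence solved by the others, and so would be a linear combination of them. That is impossible, because
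$$\pi_j(k)/k!\sim w_j^kk^{-\beta_j-1}/\Gamma(-\beta_j)$$
and the $\beta_j$ are distinct.

Choose an open interval $I'\subset I$ of length at least $K/(n(n+1))$ that contains no $\beta_j$. The sign of $r_j$ on $I'$ divides the indices into two classes. List each class in increasing order, and consider the polynomials above for the initial segments of these two lists. There are $n$ of them.

Mark the real parts of their roots, the solutions of the equations $r_i+r_j=0$, and the endpoints of $I'$. For large $n$, some integer $x\in I'$ is at distance at least $n^{26}$ from all marked points. Put $R_j=|r_j(x)|$.

If $r_i>0>r_j$ on $I'$, then $\log(r_i/|r_j|)$ has derivative at least $1/(3K)$ there, since $\beta_i>-2$. It has no zero at distance less than $n^{26}$ from $x$. Therefore
$$|\log(R_i/R_j)|\ge n^{-6}/3\qquad\text{for $i,j$ in different classes.}\tag{A.3}$$
By Lemma 2.1(ii), choose an integer $s_l\in[x+2ln^9,\ x+(2l+1)n^9]$ divisible by no prime of $\mathcal P$, for each $l\le n$.

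*Step 2: minors within one class.* Take the first $m$ indices of a class and relabel them $1,\dots,m$. For the negative class, multiply the sequences by $(-1)^k$. Let $C_b$ be the polynomial of Step 1 for the first $b$ sequences, with $C_0=1$, and put
$$\tilde r_b(k)=|r_b(k)|\,\frac{C_b(k+1)\,C_{b-1}(k)}{C_b(k)\,C_{b-1}(k+1)} .$$
For $x\le k\le x+n^{12}$, the choice of $x$ gives $\tilde r_b(k)=R_b(1+O(n^{-14}))$.

By the discrete Frobenius factorization, the span of the $m$ sequences on this range consists of the first coordinates of the solutions of
$$y_b(k+1)=\tilde r_b(k)y_b(k)+y_{b+1}(k)\quad(1\le b\le m),\qquad y_{m+1}=0 .$$
Indeed, $y_{b+1}$ is obtained from $y_1$ by the unique monic difference operator of order $b$ that annihilates the first $b$ sequences.

Take the solution that starts at time $x$ from the $j$th unit vector. Its value $y_1(k)$ is a sum over paths from $(x,j)$ to $(k,1)$. At each step a path stays at level $b$, with weight $\tilde r_b$, or descends one level, with weight $1$.

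Let $x\le k_1<\dots<k_m\le x+n^{12}$. By the lemma of Lindström (1973) and Gessel and Viennot (1985), the minor of these $m$ solutions at the times $k_l$ is the total weight of the vertex-disjoint path systems. No signs occur, because disjoint paths keep their order. The minor is thus a polynomial in the $\tilde r_b(k)$ with nonnegative coefficients and degree at most $n^{13}$. Replacing each $\tilde r_b(k)$ by $R_b$ changes it by a factor $1+O(1/n)$ and gives the Schur polynomial
$$\det(R_j^{k_l-x})\big/\det(R_j^{l-1}).$$
Its largest monomial is $\prod_lR_{(l)}^{k_l-x-l+1}$, where $R_{(1)}\le\dots\le R_{(m)}$. Its coefficients are nonnegative integers, and their sum is $\prod_{l<l'}(k_{l'}-k_l)/(l'-l)\le n^{6m^2}$. Hence
$$|\det(\pi_j(k_l))|=\kappa\,\vartheta\prod_lR_{(l)}^{k_l},\qquad \tfrac12\le\vartheta\le2n^{6m^2},\tag{A.4}$$
where $\kappa>0$ does not depend on the $k_l$.

*Step 3: minors across both classes.* Return to the original labels, and put $\Delta(\mathbf k)=\det(\pi_j(k_l))_{j,l\le b}$. Its Laplace expansion along the columns of one class has at most $2^n$ terms. By (A.4), each term has modulus $\kappa'\vartheta'\prod_lR_{\sigma(l)}^{k_l}$. Here $\kappa'$ is fixed, $\frac14\le\vartheta'\le4n^{6n^2}$, and the permutation $\sigma$ puts the $R_j$ of each class in nondecreasing order.

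The largest of these monomials, $M(\mathbf k)$, puts all $b$ numbers $R_j$ in nondecreasing order. Exactly one term has this order, and every other term has an inversion between the two classes. When $\mathbf k=\mathbf s=(s_1,\dots,s_b)$, correcting such an inversion gains a factor at least $e^{n^3/3}$, by (A.3) and the gaps between the $s_l$. Therefore
$$|\Delta(\mathbf s)|\ge\kappa'M(\mathbf s)/8,\qquad|\Delta(\mathbf k)|\le e^{\mathrm{poly}}\kappa'M(\mathbf k).$$
Since $R_j\le e^{\mathrm{poly}}$, we obtain $\Delta(\mathbf s)\ne0$ and
$$|\Delta(\mathbf k)|\le e^{\mathrm{poly}}|\Delta(\mathbf s)|\qquad\text{whenever } s_l\le k_l\le x+n^{12}\text{ for all }l.\tag{A.5}$$

*Step 4: the Wronskians.* We have $\prod_{k<s_1}(\theta-k)=u^{s_1}(d/du)^{s_1}$, and $P$ has $s_n-s_1+1-n$ further factors. So, for $l<n$, the function $\theta^lG_j$ is $u^{s_1}(1-w_ju)^{\beta_j-s_n}$ times a polynomial of degree at most $s_n-s_1\le3n^{10}$. By the Cauchy–Binet formula,
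$$V_b=\sum_{k_1<\dots<k_b}u^{k_1+\dots+k_b}\,\Delta(\mathbf k)\prod_{l<l'}(k_{l'}-k_l)\prod_l\frac{P(k_l)}{k_l!}.$$
Only tuples with $k_l\ge s_l$ for all $l$ contribute. This gives the stated form of $V_b$, with $\deg Q_b\le3n^{11}$ and $Q_b(0)\ne0$.

The coefficients of $Q_b$ involve only tuples with $\sum(k_l-s_l)\le3n^{11}$, and (A.5) applies to these. Up to that order, the Taylor coefficients of $\prod_j(1-w_ju)^{s_n-\beta_j}$ are at most $e^{\mathrm{poly}}$ in modulus. Hence so are all coefficients of $Q_b/Q_b(0)$. It follows that $Q_b$ has no zero in $|u|\le e^{-\mathrm{poly}}$. ∎

### Proof of Theorem 3.1

Adding components with $0<\beta<1$, we may assume that there are exactly $n$. Put $z=t-t_1$, $u_i=e^{-\alpha_iz}$, $w_j=e^{-\alpha_jt_1}$ and
$$\psi_{ij}=(1-w_ju_i)^{\beta_j}.$$
These functions are real-analytic for $z>0$. Moreover $\psi_{jj}=\varphi_j$ and $w_j|\beta_j|\le nT$.

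*Step 1: separating the harmonics.* Put $\delta=e^{-n}$. Cut the ordered $\alpha_i$ at every gap of length at least $\delta$. The resulting groups $\gamma=1,2,\dots$ have diameter less than $n\delta$.

Let $\alpha_{i'}$ lie in a later group than $\alpha_i$. Call an integer $s\in[1,2K]$ *bad* for $(i,i')$ if $|s\alpha_i-k\alpha_{i'}|<\delta$ for some integer $0\le k\le2K$. In that case $1\le k<s$. Two such pairs $(s,k)$ and $(s',k')$ satisfy $|sk'-s'k|\,\alpha_i<4K\delta<1/n$, so $s/k=s'/k'$. All bad integers for $(i,i')$ are therefore multiples of one prime.

Let $\mathcal P$ be the set of these primes. For each group $\gamma$, apply Lemma 3.1 to all $n$ pairs $(w_j,\beta_j)$, using the $\gamma$th of $n$ consecutive disjoint subintervals of $[K,2K]$. Denote the resulting objects by $S^\gamma$, $P^\gamma$, $G_j^\gamma$ and $V_j^\gamma$. If $i\in\gamma$, $i'\in\gamma'$, $s\in S^\gamma$ and $0\le k\le\max S^{\gamma'}$, then
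$$|s\alpha_i-k\alpha_{i'}|\ge\delta,\qquad\text{unless $\gamma'=\gamma$ and $k=s$.}\tag{A.6}$$
For $\gamma'>\gamma$ this follows from the choice of $\mathcal P$. For $\gamma'<\gamma$ we have $k<s$ and $\alpha_{i'}<\alpha_i$. For $\gamma'=\gamma$ and $k\ne s$, the left side is at least $1/n-2Kn\delta$.

*Step 2: the list.* Define
$$\Lambda(x)=\prod_\gamma\prod_{i\in\gamma}\ \prod_{0\le k\le\max S^\gamma,\ k\notin S^\gamma}(x-k\alpha_i).$$
Its degree is at most $\mathrm{poly}$. Begin the list with a basis of $\ker\Lambda(-d/dz)$, ordered so that its $\nu_m$ are the constants $-k\alpha_i$. Continue with the $\psi_{ij}$, ordered first by the group of $i$, then by $j$, and then by $i$.

Up to sign, each later Wronskian is the Wronskian of the kernel times that of an initial segment of the functions $\Lambda(-d/dz)\psi_{ij}$. Fix such a segment, with $m$ members.

Let $\Lambda_\gamma(\alpha,x)$ be the quotient in the division of $\Lambda(\alpha x)$ by the monic polynomial $P^\gamma(x)$. It is a polynomial in $(\alpha,x)$ with coefficients bounded by $e^{\mathrm{poly}}$. The division is exact when $\alpha=\alpha_i$ with $i\in\gamma$. Hence
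$$(-d/dz)^l\Lambda(-d/dz)\psi_{ij}=\bigl[(\alpha_i\theta)^l\Lambda_\gamma(\alpha_i,\theta)G_j^\gamma\bigr](u_i).$$

We now omit the superscript $\gamma$. Let $\Phi_{lj}(\alpha,z)$ be the coefficient $A_j\bigl((\alpha\theta)^l\Lambda_\gamma(\alpha,\theta)\bigr)$ for the list $G_1,\dots,G_n$, evaluated at $u=e^{-\alpha z}$. Form the matrix with rows $0\le l<m$ and with one column $\Phi_{lj}(\alpha_i,z)$ for each pair $(i,j)$ in the segment. For each fixed $(\gamma,j)$, replace its columns by their successive divided differences in $\alpha$. Call the resulting determinant $D_m(z)$, and put $D_0=1$.

If $(i,j)$ is in the segment, so is $(i,b)$ for every $b<j$. By (2.2), the Wronskian of the segment is therefore a nonzero constant times
$$D_m(z)\prod_{(i,j)}\frac{V_j}{V_{j-1}}(u_i).\tag{A.7}$$

By (2.1), $\Phi_{lj}$ is a polynomial, of degree at most $\mathrm{poly}$ and with coefficients bounded by $e^{\mathrm{poly}}$, in $\alpha$ and in the $\theta$-derivatives of orders $0,\dots,\mathrm{poly}$ of
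$$q_b=\theta\log\frac{V_b}{V_{b-1}}=s_b-\frac{(\beta_b-s_n)w_bu}{1-w_bu}+\sum_{Q_b(\zeta)=0}\frac u{u-\zeta}-\sum_{Q_{b-1}(\zeta)=0}\frac u{u-\zeta}.\tag{A.8}$$

*Step 3: a lower bound for $D_m$.* At $u=0$ we have $q_b=s_b$, and the higher $\theta$-derivatives vanish. There $A_j(p(\theta))$ is the divided difference $p[s_1,\dots,s_j]$. Column operations and Vandermonde's formula give
$$|D_m(\infty)|=\prod_{(i,j)}\frac{|\Lambda(\alpha_is_j)|}{|P(s_j)|\prod_{b<j}(s_j-s_b)}\cdot
\frac{\prod|\alpha_is_j^\gamma-\alpha_{i'}s_{j'}^{\gamma'}|}{\prod'|\alpha_i-\alpha_{i'}|}.$$
The last numerator runs over all pairs of columns, and $\prod'$ runs over the pairs with the same $(\gamma,j)$. Each factor of $\prod'$ cancels against its numerator factor, leaving $s_j$. The other numerator factors, including the linear factors of $\Lambda$, are at least $\delta$ by (A.6). Thus $|D_m(\infty)|\ge e^{-\mathrm{poly}}$.

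We estimate the divided differences using complex $\alpha$ within $2n\delta$ of a node. For such $\alpha$, and for $\operatorname{Re}z\ge0$ and $|\operatorname{Im}z|\le2$, we have $|u|\le Ce^{-\operatorname{Re}z/(2n)}$. By Lemma 3.1, all poles in (A.8) have modulus at least $e^{-\mathrm{poly}}$. Hence there is $z_0=\mathrm{poly}$ such that
$$|D_m(z)/D_m(\infty)-1|\le\tfrac12\qquad(\operatorname{Re}z\ge z_0-1,\ |\operatorname{Im}z|\le2).\tag{A.9}$$
In particular, the list is linearly independent.

*Step 4: regularity.* The disc $|z|\le11z_0$ contains at most $\mathrm{poly}$ points at which some $u_i$ is a pole in (A.8). These are the only possible poles of $D_m$ in that disc, and each has order at most $\mathrm{poly}$. Choose $R\in[8z_0,9z_0]$ so that the circle $|z-z_0|=R$ stays at distance at least $1/\mathrm{poly}$ from them.

On this circle, changing $\alpha_i$ by at most $2n\delta$ changes $\alpha_iz$ by an exponentially small amount. So (A.8) gives $|\Phi_{lj}|\le e^{\mathrm{poly}}$ for all such $\alpha$, and hence $|D_m|\le e^{\mathrm{poly}}$. Lemma 2.2 and (A.9) now yield $|D_m'/D_m|\le\mathrm{poly}/d_\Sigma$ on the half-strip $\operatorname{Re}z>-1$, $|\operatorname{Im}z|<1$, with $|\Sigma|\le\mathrm{poly}$.

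For each $i$, each pole in (A.8) corresponds to at most one $z$ with $|\operatorname{Im}z|\le2$. Add these points to $\Sigma$. Then $|q_j(u_i)|\le\mathrm{poly}\cdot T/d_\Sigma$ on the half-strip. By (A.7), the function $\nu$ belonging to the $m$th pair $(i,j)$ is
$$-\alpha_iq_j(u_i)+D_m'/D_m-D_{m-1}'/D_{m-1}.$$
It has only simple poles and satisfies the required bound. ∎

### Proof of Theorem 3.2

Define $\tau$ by $Y_0(\tau)=1$, and put $\ell=\tau-t_1$. Then $\alpha_0\ell\ge n^{c_0}$ and $J\subset(t_1,\tau-n^{c_0}]$. Cut $J$ at $t_1+\ell/2$. Put $t_*=t_1$ on the left part and $t_*=\tau$ on the right part. Write
$$z=t-t_*,\qquad v=e^{-\alpha_0z},\qquad Y_*=Y_0(t_*).$$
The exponents in the estimates below do not depend on $c_0\ge5$, which is fixed at the end of Step 3.

*Step 1: the list.* For parameters $(a,b)$, put
$$\alpha=\alpha_0-b/Y_*,\qquad\chi=(1-e^{-\alpha t})^{-1},\qquad H(a,b;t)=(Y_*+a)e^{-\alpha z}\chi-h_0(t).$$
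For real $(a,b)$, the function $h_0+H$ is the logarithmic derivative of $(1-e^{-\alpha t})^\beta$ with $\beta=(Y_*+a)e^{\alpha t_*}/\alpha$. We have $H(0,0;t)=0$ and
$$\partial_aH=e^{-\alpha z}\chi,\qquad\partial_bH=(1+a/Y_*)\,e^{-\alpha z}\bigl(z\chi+te^{-\alpha t}\chi^2\bigr).\tag{A.10}$$

Component $i$ has coordinates $a=Y_i(t_*)-Y_*$ and $b=(\alpha_0-\alpha_i)Y_*$. These are at most $\mu$ in modulus, where $\mu=T$ on the left part and $\mu=CT\ell e^{-\alpha_0\ell}$ on the right part. The second bound follows from $Y_0(t_1)=e^{\alpha_0\ell}$ and
$$Y_i(\tau)=\frac{Y_i(t_1)}{Y_0(t_1)}\,e^{(\alpha_0-\alpha_i)\ell}.$$

Choose distinct nodes $a_0,\dots,a_{2n-2}$ in $[-\mu,\mu]$, the first $n$ of which include all the $a$-coordinates. Choose $b_0,\dots,b_{2n-2}$ in the same way. Our list consists of the functions $\psi_{jk}$ with coordinates $(a_j,b_k)$, $j+k\le2n-2$, ordered by $j+k$ and then by $k$. It contains all the components. An initial segment that contains $(j,k)$ also contains every $(j',k')$ with $j'\le j$ and $k'\le k$.

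Put $B_l(a,b;t)=(d/dt+H)^l1$. The Wronskian of the first $m$ functions is $\prod\psi_{jk}\cdot\det(B_l(a_j,b_k;t))$. Passing to divided differences in both variables is a triangular operation. So this Wronskian is a nonzero constant times
$$D_m\prod_{(j,k)}\psi_{jk}v^{j+k},\qquad
D_m=\det\Bigl(v^{-j-k}B_l[a_0,\dots,a_j;\,b_0,\dots,b_k]\Bigr).\tag{A.11}$$

*Step 2: a model determinant.* In $D_m$, replace $H$ by $H^0=v(a+bz)$ and let all nodes tend to $0$. Call the result $D_m^0$. We have $H^0=(ag_1+bg_2)'$, where
$$g_1=-v/\alpha_0,\qquad g_2=-v(z+1/\alpha_0)/\alpha_0 .$$
In the model, $B_l=e^{-ag_1-bg_2}(d/dt)^le^{ag_1+bg_2}$. The first factor acts on the columns of Taylor coefficients by a unit triangular matrix. Hence $D_m^0\prod v^{j+k}$ is the Wronskian of the functions $g_1^jg_2^k/(j!\,k!)$.

Suppose that the segment has $m_d$ members with $j+k=d$. They have $k=0,\dots,m_d-1$, so the confluent Vandermonde formula gives
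$$|D_m^0|=\prod_{(j,k)}\frac{\alpha_0^{-j-k}}{j!}\prod_{d<d'}\bigl(\alpha_0(d'-d)\bigr)^{m_dm_{d'}}.$$
Thus $D_m^0$ is a constant of modulus at least $e^{-\mathrm{poly}}$.

*Step 3: comparison with the model.* Put $x=\operatorname{Re}z$ on the left part and $x=-\operatorname{Re}z$ on the right part. Suppose that $n^2\le x\le\ell/2+2$ and $|\operatorname{Im}t|\le2$. In both cases,
$$|Y_*v|^{-1}\le Ce^{-\alpha_0x},\qquad\operatorname{Re}t\ge x-4,\qquad\mu|v|\le CnTe^{-\alpha_0x/2}.\tag{A.12}$$

Let $a,b$ be complex with $|a|,|b|\le1/|v(t)|$. Then $a/Y_*$ and $\alpha-\alpha_0$ are $O(e^{-\alpha_0x})$. On the unit disc around $t$, formula (A.10) gives
$$\partial_aH=v\,(1+O(E)),\qquad\partial_bH=v\,(z+O(E)),\qquad E=\mathrm{poly}\cdot e^{-x/(5n)}.$$
Integrating in $(a,b)$ gives $H=H^0+O(E)$ on that disc.

Apply Cauchy's estimates in $t$ and in the scaled variables $av(t)$ and $bv(t)$. By (A.12), the scaled nodes are $O(nTe^{-x/(2n)})$. For $x\ge n^6$ we obtain
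$$|D_m(t)-D_m^0|\le e^{\mathrm{poly}}\,x^{\mathrm{poly}}\,e^{-x/(5n)}.$$
Hence, for some $z_0=\mathrm{poly}$,
$$|D_m/D_m^0-1|\le\tfrac12\qquad(z_0-1\le x\le\ell/2+2,\ |\operatorname{Im}t|\le2).\tag{A.13}$$
Fix $c_0\ge5$ so that $n^{c_0}\ge100z_0$. Then (A.13) shows that the list is linearly independent. It also gives $|D_m'/D_m|\le1$ on the whole neighbourhood $\Omega$ of the right part, and on that of the left part wherever $\operatorname{Re}z\ge z_0$.

*Step 4: the start of the left part.* Choose $R\in[8z_0,9z_0]$ so that the circle $|z-z_0|=R$ stays at distance at least $1/\mathrm{poly}$ from the zeros of $1-e^{-\alpha_0t}$. For complex $|a|,|b|\le2T$ we have $|\alpha-\alpha_0|\le e^{-n}$. Within distance $1/\mathrm{poly}$ of the circle, the quantities $\chi$, $te^{-\alpha t}$ and $e^{-\alpha z}$ are therefore bounded by $e^{\mathrm{poly}}$, uniformly in $t_1\ge0$.

By (A.10), $|H|\le e^{\mathrm{poly}}$ there, so $|D_m|\le e^{\mathrm{poly}}$ on the circle. The poles of $D_m$ inside are zeros of $1-e^{-\alpha t}$, where $\alpha$ is $\alpha_0$ or comes from a node. Their total multiplicity is at most $\mathrm{poly}$. Lemma 2.2 gives $|D_m'/D_m|\le\mathrm{poly}/d_\Sigma$ on the rest of $\Omega$.

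*Step 5: regularity.* Add $t=0$ to $\Sigma$. For real $|a|,|b|\le\mu$ and $t\in\Omega$,
$$|\chi|\le\mathrm{poly}/d_\Sigma,\qquad|te^{-\alpha t}|\le\mathrm{poly},\qquad\mu(1+|z|)|e^{-\alpha z}|\le\mathrm{poly}\cdot T .$$
On the left part, the last bound holds because $\operatorname{Re}z>-1$. On the right part, it follows from (A.12) and $\mu\ell\le1$. By (A.10), $|H(a_j,b_k;t)|\le\mathrm{poly}\cdot T\,d_\Sigma^{-2}$.

Finally, (A.11) shows that for the $m$th pair $(j,k)$,
$$\nu_m=h_0+H(a_j,b_k;t)-(j+k)\alpha_0+D_m'/D_m-D_{m-1}'/D_{m-1}.$$
This function has only simple poles and satisfies the required bound. ∎

### Proof of Theorem 3.3

*Step 1: reduction.* Suppose that $\Psi\not\equiv0$ has at least $M\ge1$ distinct zeros. For small $\varepsilon>0$, each zero of odd order gives a sign change of both $\Psi+\varepsilon$ and $\Psi-\varepsilon$. Each zero of even order gives two sign changes of one of them. So one of these functions has at least $M$ sign changes in a bounded interval $(0,t_{\max})$. The added constant is a term with $\beta=0$.

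Rescale $t$ so that $\max\alpha_i=1$. Replace $n$ by $\max\{n+1,\lceil\rho\rceil+1,n_0\}$, where $n_0$ is a large absolute constant. Sign changes survive small perturbations of the parameters, so we may impose Assumption 3.1. It remains to prove that a nonzero combination of the components has at most $\mathrm{poly}$ zeros in $(0,t_{\max})$.

*Step 2: a distance between components.* For $i\ne j$, put
$$E_{ij}=(1-e^{-\alpha_it})(1-e^{-\alpha_jt})(h_i-h_j)=Y_i(1-e^{-\alpha_jt})-Y_j(1-e^{-\alpha_it}).$$
This is a nonzero sum of at most three exponentials, with exponents in $[-2,0)$. For real $t$, let $\omega_{ij}(t)$ be the Euclidean norm of $(E_{ij},E_{ij}',E_{ij}'')(t)$.

We have
$$E_{ij}'+(\alpha_i+\alpha_j)E_{ij}=\alpha_jY_i-\alpha_iY_j,$$
and the derivative of the right side is $-\alpha_i\alpha_j(Y_i-Y_j)$. Taking linear combinations gives
$$|Y_i-Y_j|+|\alpha_iY_i-\alpha_jY_j|\le Cn^2\omega_{ij}.\tag{A.14}$$

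The function $E_{ij}$ solves a third-order linear equation with bounded constant coefficients. So $|E_{ij}|\le C\omega_{ij}(t_0)$ on the disc of radius $16$ about a real point $t_0$. By Cauchy's estimates, $|E_{ij}|\ge c\,\omega_{ij}(t_0)$ somewhere on the unit disc about $t_0$. Jensen's formula shows that the disc of radius $4$ contains $O(1)$ zeros. Dividing them out and applying Harnack's inequality gives
$$|E_{ij}(t)|\ge c\,\omega_{ij}(t_0)\,d_\Sigma(t)^C,\qquad|E_{ij}'(t)/E_{ij}(t)|\le C/d_\Sigma(t)\tag{A.15}$$
for $|t-t_0|\le2$ and $|\operatorname{Im}t|<1$. Here $\Sigma$ consists of $0$ and the zeros of all the $E_{ij}$ in $|\operatorname{Im}t|\le2$. By Lemma 2.1(iii), $|\Sigma|=O(n^2)$.

*Step 3: a partition.* Cut $(0,t_{\max})$ wherever

- some $\omega_{ij}$ equals $e^{kn}$ for an integer $1\le k\le n^2+1$, or
- some $|Y_i|$ equals $\exp(n^{c_0}+kn)$ for an integer $0\le k\le n+1$.

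Each $\omega_{ij}^2$ is a sum of at most six decaying exponentials, and each $|Y_i|$ is strictly decreasing. By Descartes' rule there are $O(n^4)$ cuts.

Fix one of the resulting intervals $J=(t_1,t_2)$. By the pigeonhole principle, there are numbers
$$T_1=e^{kn}\le e^{n^3},\qquad T_0=\exp(n^{c_0}+k'n)\quad(0\le k'\le n)$$
with the following properties. Each $\omega_{ij}$ is either less than $T_1$ throughout $J$ or greater than $e^nT_1$ throughout $J$. Each $|Y_i|$ is either less than $T_0$ throughout $J$ or greater than $e^nT_0$ throughout $J$.

*Step 4: combining the lists.* By Theorem 3.1, the components with $|Y_i|<T_0$ lie in the span of a $(0,T_0)$-regular list on $J$.

The other components have $Y_i>e^nT_0$, since $\beta_i>-2$. Join two of them when $\omega_{ij}<T_1$, and choose a representative in each connected cluster. Apply (A.14) at $t_1$ along paths within a cluster, and use
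$$(\alpha_i-\alpha_0)Y_0=(\alpha_iY_i-\alpha_0Y_0)-\alpha_i(Y_i-Y_0).$$
This shows that each cluster satisfies the hypotheses of Theorem 3.2 with $T=n^4T_1\le\exp(n^4)\le T_0$. After at most $n$ further cuts, each cluster therefore lies in the span of an $(h_i,T)$-regular list on every subinterval, where $i$ is its representative.

For two representatives $i\ne j$, we have $\omega_{ij}>e^nT/n^4$ on $J$. By (A.15), the difference $h_i-h_j$ satisfies the hypotheses of Lemma 2.3. So does $h_i-0$. Indeed, on $\Omega_J$ this function has no zero and at most the pole $t=0$, and it satisfies $|h_i|\ge c\,e^nT_0$ and $|h_i'/h_i|\le\mathrm{poly}/d_\Sigma$.

All exponents used are absolute, so one choice of $n_0$ serves throughout. Lemma 2.3 gives at most $\mathrm{poly}$ zeros on each of the $O(n^5)$ subintervals. Adding the cut points gives $M\le\mathrm{poly}$. In terms of the original $n$ and $\rho$, this is $M\le(2n\rho)^C$. ∎
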